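# Weighted Composite Likelihood Estimation of Covariance Functions Beyond Mixing Conditions

Claude

*Autonomous unpublished manuscript*

We study the weighted composite likelihood estimator based on differences at bounded lags, whose asymptotic normality under increasing domain is known for strongly mixing random fields. Suppose that the model is smooth and identifiable, that its sensitivity matrix is nondegenerate, and that the sites fill a growing cube. If finitely many lags are used, as on a lattice, we prove asymptotic normality for every nonconstant stationary isotropic Gaussian field with continuous covariance in dimension two, three, or four. No mixing or decay condition is imposed. With irregular lags, the same holds when the spectral measure gives no mass to spheres. An independent, possibly non-Gaussian, strongly mixing field may be added. The statement is false in dimension one and in every dimension above four, and the condition on spheres cannot be dropped in the plane. The proofs rest on a criterion that needs no isotropy and also applies to space-time designs. For the wave model with finitely many lags, the estimation error has exact order \((\log n/n)^{1/2}\) in the plane and \(n^{-1/3}\) in three dimensions.

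KEY WORDS: Godambe information; Increasing domain asymptotics; Isotropy; Long-range dependence; Variogram; Wave model.

## 1. INTRODUCTION

Composite likelihood (CL) replaces the likelihood of a large dataset by a product of low-dimensional ones (Lindsay 1988). Curriero and Lele (1999) used the likelihoods of pairwise differences to estimate variograms. Bevilacqua, Gaetan, Mateu, and Porcu (2012), hereafter BGMP, kept only nearby pairs, which gives the weighted composite likelihood (WCL) estimator. Their main result, Proposition 2, is asymptotic normality on a lattice under a polynomial strong mixing condition. Bevilacqua and Gaetan (2015) allowed irregular sites for Gaussian fields, again under strong mixing.

For a Gaussian field, these conditions force the covariances to be summable. They exclude long-memory models, and also the wave model that appears in the examples of both articles.

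Less is known without mixing. For time series, Davis and Yau (2011) and Bennedsen, Christensen, and Christensen (2026) treated covariances with power-law or regularly varying decay, and found non-Gaussian limits when the decay is slow. On a lattice, asymptotic normality of the score follows from Breuer and Major (1983) and Arcones (1994) when the differences have square summable covariances. The wave model fails this condition too. That differencing weakens long memory is classical (Guyon and León 1989).

The work closest to ours in spirit is by Maini and Nourdin (2024), who showed that isotropy can produce Gaussian limits without square integrability. For Hermite rank two, they require the radial spectral measure to integrate \(r^{-d/2}\). Gass (2025) gave spectral criteria for more general local functionals. Both articles concern integrals of a continuously observed field. They do not treat discrete designs, or a vector estimator whose components may converge at different rates.

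In this article, we show that in dimensions two to four isotropy can replace the mixing condition for Gaussian fields. We keep the usual smoothness, identifiability, and rank assumptions, and the sites must fill a growing cube. Either the set of lags must be finite, or a mild condition must hold on the mass that the spectral measure gives to spheres. The mechanism has two parts. Differencing damps the spectral mass near the origin, and isotropy spreads the remaining mass over spheres. Nonsingularity of the variance of the score is proved rather than assumed.

Section 2 defines the estimator. Section 3 contains a general criterion and the main result, Proposition 3. Section 4 gives exact rates and counterexamples, and Section 5 concludes. Proofs are in the Appendices.

## 2. CL ESTIMATION

A random field \(Z\) is observed at distinct sites \(s_1,\dots,s_n\in\mathbb R^d\), which may depend on \(n\). Time, if present, is one of the coordinates. For an ordered pair \(e=(i,j)\), put \(h_e=s_j-s_i\) and \(U_e=Z(s_j)-Z(s_i)\). Given nonrandom weights \(w_e\) and a semivariogram model \(\gamma(h;\theta)\), \(\theta\in\Theta\subset\mathbb R^p\), the WCL estimator \(\hat\theta_n\) is any measurable minimizer of
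\[
Q_n(\theta)=\frac1n\sum_e w_e\Big\{\log\gamma(h_e;\theta)+\frac{U_e^2}{2\gamma(h_e;\theta)}\Big\}.\tag{1}
\]
Only pairs with \(w_e>0\) are considered from now on.

Superscripts \((1)\) and \((2)\) denote derivatives in \(\theta\). With \(\psi=\gamma^{(1)}/(2\gamma^2)\) and true value \(\theta_0\), define
\[
H_n=\frac1n\sum_e w_e\frac{\gamma^{(1)}\gamma^{(1)\prime}}{\gamma^2}(h_e;\theta_0),\qquad
\mathcal J_n=\frac1n\operatorname{var}\Big[\sum_e w_e\psi(h_e;\theta_0)U_e^2\Big].\tag{2}
\]
The Godambe information is \(nH_n\mathcal J_n^{-1}H_n\). The conclusion we seek is that of BGMP:
\[
n^{1/2}\mathcal J_n^{-1/2}H_n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,I_p).\tag{3}
\]
We do not require \(\mathcal J_n\) to converge or to be bounded.

## 3. ASYMPTOTIC PROPERTIES OF THE WEIGHTED CL ESTIMATOR

### 3.1 Setup

The sites lie in a box \(R_n=\prod_{j=1}^d[0,L_j]\) with positive integer sides. The first \(d_1\) sides may grow at arbitrary rates, and the others are fixed. This includes both space-time settings of BGMP. The index \(n\) may run through a subsequence of the integers.

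For a field \(Y\), let \(\alpha(a,b)\) be the supremum of \(|P(A_1\cap A_2)-P(A_1)P(A_2)|\), over all \(n\) and all events \(A_l\) determined by the values of \(Y\) at the sites in a set \(E_l\). Here \(E_1,E_2\) are at distance at least \(a\) in the maximum norm, and each is a union of at most three boxes and contains at most \(b\) sites. We assume:

- **(A1)** For some \(K\), every unit cube contains at most \(K\) sites, and \(|R_n|\le Kn\). The weights lie in \([0,1]\) and vanish unless \(h_e\in\mathcal M\), a fixed compact symmetric subset of \(\mathbb R^d\setminus\{0\}\).
- **(A2)** \(Z=\mu+X+Y\), where \(\mu\) is constant, \(X\) and \(Y\) are independent and centered, and \(X\) is Gaussian. Moreover, \(\sup_sE|Y(s)|^{4+\epsilon}<\infty\) and \(\alpha(a,b)\le Ca^{-\kappa_1}b^{\kappa_2}\) for \(a,b\ge1\), where \(0<\epsilon\le4\), \(\kappa_1>(4+\epsilon)d_1/\epsilon\), and \(0\le\kappa_2<\kappa_1/d_1\).
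- **(A3)** \(\Theta\) is compact, \(\theta_0\) is interior, and \(EU_e^2=2\gamma(h_e;\theta_0)\). The function \(\gamma\) is even in \(h\), and positive and continuous on \(\mathcal M\times\Theta\). For \(\theta\) near \(\theta_0\), \(\gamma^{(1)}\) and \(\gamma^{(2)}\) exist and are continuous in \((h,\theta)\). If \(\mathcal M\) is infinite, \(\gamma^{(2)}\) is also Lipschitz in \(\theta\) there, uniformly in \(h\).
- **(A4)** For every \(\eta>0\),
\[
\liminf_n\ \inf_{\|\theta-\theta_0\|\ge\eta}\ \frac1n\sum_ew_e\{\gamma(h_e;\theta)-\gamma(h_e;\theta_0)\}^2>0.
\]
- **(A5)** The smallest eigenvalue of \(H_n\) is bounded away from zero for large \(n\).

Either \(X\) or \(Y\) may vanish, and a nugget effect is part of \(Y\). The mixing condition concerns \(Y\) only. It is of the polynomial type used by BGMP and by Lahiri, Lee, and Cressie (2002), except that BGMP define the coefficient with single boxes. Single boxes suffice for our proofs if \(\kappa_2=0\). In the lattice setting of BGMP, (A4) and (A5) are their conditions (C4) and (N3).

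Write \(X_e\) and \(Y_e\) for the differences of \(X\) and \(Y\). Let \(\Gamma_n\) be the covariance matrix of \((X_e)\), and set
\[
\rho_n=\lambda_{\max}(\Gamma_n),\qquad\lambda_n=\lambda_{\min}(\mathcal J_n).
\]

### 3.2 Consistency

**Proposition 1.** *Assume (A1)–(A4) and \(\rho_n=o(n)\). Then \(\hat\theta_n\to\theta_0\) in probability.*

### 3.3 Asymptotic Normality

**Proposition 2.** *Assume (A1)–(A5) and*

- **(N)** *\(\liminf_n\lambda_n>0\) and \(\rho_n^2=o(n\lambda_n)\).*

*Then \(\hat\theta_n\) is consistent and (3) holds.*

*Remarks:*

1. A Gaussian field satisfying the mixing condition of BGMP has summable covariances. Taking \(Y=0\) then gives \(\rho_n=O(1)\), so their result is recovered whenever the limit of \(\mathcal J_n\) is nonsingular. Taking \(X=0\) gives the non-Gaussian mixing case on irregular designs. If \(Y=0\), the bound \(|R_n|\le Kn\) is not used in Propositions 1 and 2.

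2. Consider a space-time design in \([0,L]^{d-1}\times[0,T]\). Suppose that the covariance of \(X\) at lag \((h,u)\) is bounded in absolute value by a nonincreasing function of \(\|h\|\) that is integrable on \(\mathbb R^{d-1}\). Row sums give \(\rho_n=O(T)\). Hence (N) holds when \(\liminf\lambda_n>0\) and \(T=o(L^{d-1})\), whatever the temporal dependence.

### 3.4 Isotropic Fields

Now let \(X\) have stationary increments, with semivariogram
\[
\gamma_X(h)=\int(1-\cos\omega'h)\,F(d\omega).\tag{4}
\]
Here \(F\) is a symmetric measure on \(\mathbb R^d\setminus\{0\}\) that integrates \(\min(1,\|\omega\|^2)\). Every stationary field with continuous covariance has this form, with \(F\) its spectral measure away from the origin. Isotropy means that \(F\) is rotation invariant, and \(F\ne0\) means that \(X\) is not constant. All spheres below are centered at the origin.

**Proposition 3.** *Assume (A1)–(A5) with \(R_n=[0,L]^d\). Let \(X\) satisfy (4) with \(F\neq0\) rotation invariant. Suppose that*

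- *\(d\in\{2,3,4\}\) and \(X\) is stationary, or*
- *\(d\in\{2,3\}\) and \(\gamma_X(h)=o(\|h\|^{2-d/2})\) as \(\|h\|\to\infty\).*

*Then \(\hat\theta_n\) is consistent. Moreover, \(\liminf\lambda_n>0\) and (3) holds in each of the following cases:*

1. *\(\mathcal M\) is finite;*
2. *\(F\) gives zero mass to every sphere;*
3. *\(d\ge3\), and either \(F\) is not concentrated on countably many spheres or \(Y\) is iid with positive variance.*

*For \(d\ge3\), (3) holds whenever \(\liminf\lambda_n>0\).*

*Remarks:*

1. Case 1 covers a lattice, with any pattern of missing values compatible with (A1), (A4), and (A5). There, a stationary isotropic \(X\) needs no dependence assumption at all.

2. Case 2 covers irregular sites and every isotropic field with a spectral density, within the stated ranges. Examples are the generalized Cauchy model with any tail exponent, the planar wave model, and planar power variograms with exponent below one.

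3. If \(Z\) is Gaussian and the model specifies its variogram at all lags, the matrices (2) can be computed at each \(\theta\). By (3), the set of \(\theta\) such that
\[
n(\hat\theta_n-\theta)'H_n(\theta)\mathcal J_n(\theta)^{-1}H_n(\theta)(\hat\theta_n-\theta)\le\chi^2_{p,1-\tau}
\]
has asymptotic coverage \(1-\tau\).

## 4. EXAMPLES AND COUNTEREXAMPLES

### 4.1 Rates for Oscillating Covariances

Consider the wave model \(\sigma^2\sin(\omega_0\|h\|)/(\omega_0\|h\|)\) and the Bessel model \(\sigma^2J_0(\omega_0\|h\|)\), with \(\sigma^2,\omega_0>0\).

**Proposition 4.** *Assume (A1)–(A5) with \(R_n=[0,L]^d\) and \(\mathcal M\) finite, and let \(X\) have one of the covariances below. Then (3) holds, and all eigenvalues of \(\mathcal J_n\) have the stated exact order.*

| Covariance of \(X\) | Eigenvalues of \(\mathcal J_n\) | Asymptotic standard errors |
|---|---|---|
| Wave, \(d=2\) | \(\log n\) | \((\log n/n)^{1/2}\) |
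| Wave, \(d=3\) | \(n^{1/3}\) | \(n^{-1/3}\) |
| Bessel, \(d=2\) | \(n^{1/2}\) | \(n^{-1/4}\) |

Thus no linear combination of the parameters is estimated by WCL at rate \(n^{1/2}\) in these cases. The subsampling standard errors in Section 3.4 of BGMP rely on the convergence of \(\mathcal J_n\), which fails here.

### 4.2 Sharpness of the Conditions

**Proposition 5.**

(a) *Assume (A1)–(A5) with \(Y=0\), 0/1 weights, and \(\gamma(h;\theta)=\theta\gamma_0(h)\). Then (3) holds if and only if (N) holds.*

(b) *For \(d=1\) and for every \(d\ge5\), there is a stationary isotropic Gaussian field, with continuous covariance tending to zero, for which (3) fails on the integer lattice although (A1)–(A5) hold with \(\mathcal M\) finite.*

(c) *In the plane, let \(X\) have covariance \(J_0(\|h\|)\) and let \(Y\) be iid standard normal. There are a design in \([0,L]^2\) and a model satisfying (A1)–(A5), with \(\liminf\lambda_n>0\) and \(\rho_n^2=O(n\lambda_n)\), for which (3) fails.*

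Part (b) is an instance of the noncentral behavior found by Dobrushin and Major (1979). Part (c) shows that the planar restriction in Proposition 3 cannot be removed, and that \(o\) cannot be replaced by \(O\) in (N).

## 5. CONCLUSIONS

For a regular model, finitely many lags, and sites filling a growing cube, the WCL estimator is asymptotically normal for all nonconstant stationary isotropic Gaussian fields with continuous covariance exactly in dimensions two, three, and four. The rate depends on the field and can be slower than \(n^{1/2}\).

We have not treated growing cutoff distances or the weighted composite score estimator of BGMP. Nor have we proved consistency of plug-in or subsampling estimates of \(\mathcal J_n\) without mixing. Finally, for irregular lags in dimensions three and four, the bound \(\liminf\lambda_n>0\) remains an assumption when \(F\) lives on countably many spheres and \(Y\) is not a nugget effect.

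## APPENDIX A: PROOF OF PROPOSITION 1

Throughout, \(c\) and \(C\) are positive constants that do not depend on \(n\). The distance between two pairs is the maximum-norm distance between their first sites. By (A1), there are \(O(n)\) pairs, and \(O((1+r)^{d_1})\) of them lie within distance \(r\) of a given one. By (A3), the entries of \(\Gamma_n\) are bounded.

For variables \(V,W\) measurable with respect to two \(\sigma\)-algebras with mixing coefficient \(\alpha\), we use the inequalities
\[
|\operatorname{cov}(V,W)|\le8\alpha^{1-2/q}\|V\|_q\|W\|_q\quad(q>2),\qquad|\operatorname{cov}(V,W)|\le4\alpha\|V\|_\infty\|W\|_\infty
\]
(Doukhan 1994, Section 1.2.2).

Call a family \((V_e)\) *local* if each \(V_e\) is a centered function of \(Y\) at the two sites of \(e\). By (A2), we can fix \(q\in(2,2+\epsilon/2)\) with \(\kappa_1(1-2/q)>d_1\). Then, for a local family,
\[
\sum_{f:\operatorname{dist}(e,f)\ge r}|\operatorname{cov}(V_e,V_f)|\le\chi(r)\max_f\|V_f\|_q^2,\tag{A.1}
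\]
where \(\chi\) is bounded and \(\chi(r)\to0\) as \(r\to\infty\). In particular, the covariance matrix of \((V_e)\) has norm at most \(C\max_f\|V_f\|_q^2\).

For uniformly bounded constants \(c_e\), let \(T=\sum_ec_e(U_e^2-EU_e^2)\) and \(\sigma^2=\operatorname{var}T\). Put \(D=\operatorname{diag}(c_e)\), \(x=(X_e)\), \(y=(Y_e)\), and \(B=D\Gamma_nD\). Then \(T\) is the sum of the uncorrelated variables
\[
T_1=x'Dx-Ex'Dx,\qquad T_2=2x'Dy,\qquad T_3=y'Dy-Ey'Dy.
\]
Since \(\operatorname{tr}B=O(n)\), (A.1) shows that their variances satisfy
\[
\sigma_1^2=2\operatorname{tr}\{(D\Gamma_n)^2\},\qquad\sigma_2^2=4Ey'By\le Cn,\qquad\sigma_3^2\le Cn.\tag{A.2}
\]
Hence
\[
\sigma^2\le C(n+\operatorname{tr}\Gamma_n^2)\le Cn(1+\rho_n).\tag{A.3}
\]

If \(\rho_n=o(n)\), (A.3) gives \(Q_n(\theta)-EQ_n(\theta)\to0\) in probability for each \(\theta\). The convergence is uniform, because \(1/\gamma\) is uniformly continuous on \(\mathcal M\times\Theta\) and \(n^{-1}\sum_eU_e^2=O_P(1)\). With \(z_e=\gamma(h_e;\theta_0)/\gamma(h_e;\theta)\),
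\[
EQ_n(\theta)-EQ_n(\theta_0)=\frac1n\sum_ew_e(z_e-1-\log z_e)\ge\frac cn\sum_ew_e\{\gamma(h_e;\theta)-\gamma(h_e;\theta_0)\}^2 .
\]
Consistency follows from (A4). ∎

## APPENDIX B: PROOF OF PROPOSITION 2

A local family that is bounded in \(L^{2+\epsilon/2}\) can be truncated. For each \(\eta>0\), it is a sum of two local families,
\[
V_e=V_e^\flat+V_e^\sharp,\qquad|V_e^\flat|\le C_\eta,\qquad\|V_e^\sharp\|_q\le\eta.\tag{B.1}
\]

**Lemma B.1.** *Let \((V_e)\) be local.*

(a) *If the \(V_e\) are uniformly bounded, then \(\sum|\operatorname{cum}(V_{e_1},\dots,V_{e_4})|=o(n^2)\), where the sum is over all quadruples.*

(b) *If the \(V_e\) are bounded in \(L^{2+\epsilon/2}\), then \(W=n^{-1/2}\sum_eV_e\) satisfies \(Ee^{itW}-\exp(-t^2\operatorname{var}W/2)\to0\).*

*Proof.* (a) A quadruple of diameter \(r\) splits, along some coordinate, into two groups at distance at least \(r/3-C\). The cumulant is a polynomial in joint moments, and it would vanish if the groups were independent. By the covariance inequality for bounded variables, it is \(O((1+r)^{-\kappa_1})\).

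Since \(\kappa_1>2d_1\), we can choose \(\beta\in(0,1)\) with \((2+\beta)d_1<\kappa_1\). The number of quadruples of diameter at most \(r\) is bounded by
\[
Cn\min\{n,(1+r)^{d_1}\}^3\le Cn^{2-\beta}(1+r)^{(2+\beta)d_1}.
\]
Summing over dyadic \(r\) gives \(O(n^{2-\beta})\).

(b) We use Bernstein's blocking method. By (A.1) and (B.1), we may assume that the \(V_e\) are bounded. The longest side of \(R_n\) has length \(L\ge cn^{1/d_1}\). Cut it into \(k=\lceil\log n\rceil\) equal parts, so that \(R_n\) is divided into \(k\) slabs. Delete the pairs whose first site is within \(L/k^2\) of a cut. There are \(O(n/k)\) of these, and by (A.1) their contribution to \(W\) has variance \(O(1/k)\).

Let \(W_1,\dots,W_k\) be the contributions of the remaining pairs in each slab. For large \(n\), they depend on sites in boxes at mutual distance at least \(L/k^2\). Therefore
\[
\Big|Ee^{it\sum W_j}-\prod_jEe^{itW_j}\Big|\le Ck\,\alpha(L/k^2,n)\le Ck^{1+2\kappa_1}n^{\kappa_2-\kappa_1/d_1}\to0.
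\]
By (A.1), \(\operatorname{var}W_j=O(1/k)\) and \(\sum_j\operatorname{var}W_j-\operatorname{var}W\to0\). By (a), \(\sum_jEW_j^4=3\sum_j(\operatorname{var}W_j)^2+o(1)\to0\). Lyapunov's theorem for independent copies of the \(W_j\) completes the proof. ∎

**Lemma B.2.** *In the notation of Appendix A, if \(\sigma^2\ge cn\) and \(\rho_n=o(\sigma)\), then \(T/\sigma\to\mathcal N(0,1)\) in distribution.*

*Proof.* By (A.3), \(\rho_n=o(n)\). We first show that
\[
y'By=Ey'By+o_P(n).\tag{B.2}
\]
Apply (B.1) to \(y\), and let \(\Sigma\) be the covariance matrix of \(y^\flat\). The matrix \(B\) is nonnegative definite, with bounded entries and trace \(O(n)\). By (A.1) and the Cauchy–Schwarz inequality, \(E|y'By-y^{\flat\prime}By^\flat|\le C\eta n\) for \(\eta\le1\). For fixed \(\eta\), Lemma B.1(a) gives
\[
\operatorname{var}(y^{\flat\prime}By^\flat)=2\operatorname{tr}\{(B\Sigma)^2\}+o(n^2)\le Cn\rho_n+o(n^2)=o(n^2).
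\]
This proves (B.2).

Let \(a_k\) be the eigenvalues of \(\Gamma_n^{1/2}D\Gamma_n^{1/2}\). Given \(y\), the variable \(T_1+T_2\) has the law of \(\sum_k\{a_k(\xi_k^2-1)+b_k\xi_k\}\), with \(\xi_k\) iid standard normal. Here
\[
\max|a_k|\le C\rho_n=o(\sigma),\qquad2\sum a_k^2=\sigma_1^2,\qquad\sum b_k^2=4y'By=\sigma_2^2+o_P(\sigma^2).
\]
The logarithm of its conditional characteristic function at \(t/\sigma\) is thus
\[
\sum_k\Big\{-\frac12\log\Big(1-\frac{2ita_k}\sigma\Big)-\frac{ita_k}\sigma-\frac{t^2b_k^2}{2\sigma^2(1-2ita_k/\sigma)}\Big\}
=-\frac{t^2(\sigma_1^2+\sigma_2^2)}{2\sigma^2}+o_P(1).
\]
By bounded convergence,
\[
Ee^{itT/\sigma}=e^{-t^2(\sigma_1^2+\sigma_2^2)/(2\sigma^2)}Ee^{itT_3/\sigma}+o(1).
\]
Now apply Lemma B.1(b) to \(V_e=n^{1/2}\sigma^{-1}c_e(Y_e^2-EY_e^2)\). ∎

*Proof of Proposition 2.* By (A.3), \(\lambda_n\le C(1+\rho_n)\). So (N) implies \(\rho_n=o(n)\), and \(\delta_n=\hat\theta_n-\theta_0\) tends to zero in probability. Put
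\[
r_n^2=\frac{1+\rho_n}n,\qquad S_n(\theta)=\frac1n\sum_ew_e\psi(h_e;\theta)\{U_e^2-2\gamma(h_e;\theta_0)\}.
\]
With probability tending to one, \(Q_n^{(1)}(\hat\theta_n)=0\), which reads
\[
S_n(\hat\theta_n)=\frac2n\sum_ew_e\psi(h_e;\hat\theta_n)\{\gamma(h_e;\hat\theta_n)-\gamma(h_e;\theta_0)\}=H_n\delta_n+O(\|\delta_n\|^2).
\]

By (A.3), \(S_n(\theta_0)\) and \(S_n^{(1)}(\theta_0)\) are \(O_P(r_n)\). On the segment from \(\theta_0\) to \(\hat\theta_n\), \(S_n^{(1)}\) is uniformly \(O_P(r_n+\|\delta_n\|)\). For infinite \(\mathcal M\), this follows from the Lipschitz condition. For finite \(\mathcal M\), \(S_n^{(1)}(\theta)\) is a combination, with bounded coefficients, of finitely many averages that are \(O_P(r_n)\). Hence
\[
H_n\delta_n=S_n(\theta_0)+O_P(r_n\|\delta_n\|+\|\delta_n\|^2).
\]
By (A5) and consistency, \(\delta_n=O_P(r_n)\), so the remainder is \(O_P(r_n^2)\). After multiplication by \(n^{1/2}\mathcal J_n^{-1/2}\), it is \(O_P\{(1+\rho_n)/(n\lambda_n)^{1/2}\}=o_P(1)\).

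Finally, fix a unit vector \(t\), and let \(v_n\) be the unit vector in the direction of \(\mathcal J_n^{-1/2}t\). Then \(n^{1/2}t'\mathcal J_n^{-1/2}S_n(\theta_0)=T/\sigma\), with \(c_e=w_ev_n'\psi(h_e;\theta_0)\) and \(\sigma^2=nv_n'\mathcal J_nv_n\ge n\lambda_n\). Lemma B.2 and the Cramér–Wold device give (3). ∎

## APPENDIX C: PROOF OF PROPOSITION 3

With \(\varphi_e(\omega)=e^{i\omega's_j}-e^{i\omega's_i}\) for \(e=(i,j)\), representation (4) gives
\[
\operatorname{cov}(X_e,X_f)=\int\varphi_e\bar\varphi_f\,dF.
\]
Let \(G(d\omega)=\min(1,\|\omega\|^2)F(d\omega)\), a finite measure. Tile frequency space by half-open integer unit cubes \(\mathcal Q\), and tile each of these by *cells* \(I\) with sides \(1/L_1,\dots,1/L_d\). Define
\[
\Delta_n=\sum_{\mathcal Q}\max_{I\subset\mathcal Q}G(I).
\]
The first two lemmas do not use isotropy. The proof of the first follows Gallagher's (1967) approach to the large sieve.

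**Lemma C.1.** *Under (A1) and (4), \(\rho_n\le Cn\Delta_n\).*

*Proof.* Let \(P(\omega)=\sum_mb_me^{i\omega'x_m}\), where the points \(x_m\in R_n\), counted with multiplicity, have a bounded number per unit cube. If \(z\) is the center of \(\mathcal Q\), then
\[
\int_{\mathcal Q}|P|^2\le C\int|P(\omega)|^2e^{-\|\omega-z\|^2}d\omega\le C\sum_{m,l}|b_mb_l|e^{-\|x_m-x_l\|^2/4}\le C\|b\|^2.
\]
For \(A\subset\{1,\dots,d\}\), let \(P_A=\prod_{j\in A}(L_j^{-1}\partial_j)P\). This sum has the same form as \(P\), with coefficients no larger in modulus.

On an interval of length \(1/L\), we have \(\sup|f|\le L\int(|f|+|f'|/L)\). Applying this in each coordinate, and then the Cauchy–Schwarz inequality, gives
\[
\sup_I|P|^2\le2^d|R_n|\sum_A\int_I|P_A|^2 .
\]
Multiplying by \(G(I)\) and summing over cells, we obtain
\[
\int|P|^2dG\le Cn\Delta_n\|b\|^2.\tag{C.1}
\]

Now let \(u=(u_e)\) be a real vector, so that \(u'\Gamma_nu=\int|\sum u_e\varphi_e|^2dF\). On \(\|\omega\|\ge1\), we have \(F=G\), and \(\sum u_e\varphi_e\) is a difference of two sums of the form \(P\). On \(\|\omega\|<1\), we use
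\[
\Big|\sum_eu_e\varphi_e(\omega)\Big|^2\le\|\omega\|^2\int_0^1\Big\|\sum_eu_eh_ee^{i\omega'(s_i+th_e)}\Big\|^2dt .
\]
For each \(t\), the points \(s_i+th_e\) lie in \(R_n\) and have a bounded number per unit cube. So (C.1) applies in both regions and gives \(u'\Gamma_nu\le Cn\Delta_n\|u\|^2\). ∎

Let \(v_n\) be unit vectors, and let \(\nu_n\) be the measure on \(\mathcal M\) that puts mass \(w_e/n\) at each \(h_e\). Every subsequence has a further one along which \(v_n\to v\) and \(\nu_n\to\nu\) weakly. To bound \(\lambda_n\) from below up to a constant, it suffices to work along such subsequences, with \(v_n\) a corresponding eigenvector. Put
\[
a(\omega)=2\int v'\psi(h;\theta_0)(1-\cos\omega'h)\,\nu(dh).
\]

**Lemma C.2.** *Under (A1)–(A3), (A5), and (4), the function \(a\) is real analytic and not identically zero. If \(O\) is an open ball on whose closure \(a\) has no zero, then for large \(n\)*
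\[
v_n'\mathcal J_nv_n\ge cn\sum_IF(I\cap O)^2.\tag{C.2}
\]
*Consequently, \(\liminf v_n'\mathcal J_nv_n>0\) if \(F\{a\ne0\}>0\).*

*Proof.* Analyticity holds because \(\mathcal M\) is compact. By (A5), \(\int(v'\psi)^2d\nu>0\). As \(\psi\) is even in \(h\), the signed measure \(m\) with density \(v'\psi\) with respect to the symmetrization of \(\nu\) is nonzero. The function \(a/2\) is the Fourier transform of \(m(\mathcal M)\delta_0-m\), which is nonzero since \(0\notin\mathcal M\).

Let \(c_e=w_ev_n'\psi(h_e;\theta_0)\) and \(A_n(\xi,\zeta)=n^{-1}\sum_ec_e\varphi_e(\xi)\overline{\varphi_e(\zeta)}\). By (A.2),
\[
v_n'\mathcal J_nv_n\ge\frac{\sigma_1^2}n=2n\iint|A_n(\xi,\zeta)|^2F(d\xi)F(d\zeta).\tag{C.3}
\]
We have \(A_n(\xi,\xi)\to a(\xi)\) uniformly on \(O\). Since the sites lie in \(R_n\),
\[
|A_n(\xi,\zeta)-A_n(\xi,\xi)|\le C\sum_jL_j|\xi_j-\zeta_j|.
\]
Divide each cell into \(M^d\) congruent subcells, with \(M\) large and fixed. Then, for large \(n\), \(|A_n(\xi,\zeta)|\ge c\) whenever \(\xi,\zeta\in O\) lie in the same subcell. Restricting (C.3) to these points and applying the Cauchy–Schwarz inequality within each cell proves (C.2).

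If \(F\{a\neq0\}>0\), some such ball has \(F(O)>0\). It meets \(O(n)\) cells, so the right side of (C.2) is at least \(cF(O)^2\). ∎

The next lemma uses a complexification argument, similar to the one Bourgain and Rudnick (2011) use for toral eigenfunctions.

**Lemma C.3.** *Let \(d\ge2\). The function \(a\) vanishes identically on at most countably many spheres, and on none of positive radius if \(\mathcal M\) is finite.*

*Proof.* For the first claim, restrict \(a\) to a line through the origin on which it is not identically zero, and use analyticity.

If \(\mathcal M\) is finite, write \(a(\omega)=\sum_{h\in S}b_he^{i\omega'h}\), with \(S\) finite and all \(b_h\ne0\). Choose \(h^*\in S\) of largest norm. It is nonzero because \(a(0)=0\) and \(a\not\equiv0\). Let \(u=h^*/\|h^*\|\), and let \(u^\perp\) be a unit vector orthogonal to \(u\).

If \(a\) vanishes on the sphere of radius \(r>0\), then \(a\{r(u\cos z+u^\perp\sin z)\}=0\) for all real \(z\), and hence for all complex \(z\). At \(z=\pi/2+it\), the term indexed by \(h\) has modulus \(|b_h|\exp(r\,u'h\sinh t)\). Since \(u'h<u'h^*\) for \(h\in S\setminus\{h^*\}\), one term dominates as \(t\to\infty\). This is a contradiction. ∎

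*Proof of Proposition 3.*

*Step 1: mass near the origin.* Let \(g\) be the image of \(G\) under \(\omega\mapsto\|\omega\|\). We claim that
\[
\varepsilon(\eta):=\sup_{0<t\le\eta}t^{-d/2}g((0,t])\to0\qquad(\eta\to0).\tag{C.4}
\]
If \(X\) is stationary, \(F\) is finite and \(g((0,t])\le t^2F\{0<\|\omega\|\le t\}=o(t^2)\), which suffices for \(d\le4\). In the other case, use \(1-\cos x\ge x^2/3\) for \(|x|\le1\), together with isotropy. For \(\|h\|=1/t\ge1\), this gives \(g((0,t])\le3dt^2\gamma_X(h)=o(t^{d/2})\).

*Step 2: upper bound on \(\rho_n\).* Cells have diameter \(\delta=\sqrt d/L\). A cell at distance \(r\) from the origin meets only spheres with radius in \([r,r+\delta]\). It occupies a fraction at most \(C\{\delta/(r+\delta)\}^{d-1}\) of each. By isotropy,
\[
G(I)\le C\Big(\frac\delta{r+\delta}\Big)^{d-1}g([r,r+\delta]).
\]

Fix \(\eta\in(0,1)\). The cells with \(r+\delta\le\eta\) lie in \(2^d\) unit cubes. Since \(d\ge2\), each satisfies
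\[
G(I)\le C\varepsilon(\eta)\delta^{d-1}(r+\delta)^{1-d/2}\le C\varepsilon(\eta)\delta^{d/2}.
\]
Group the other cells by the integer part \(j\) of \(r\). Those in group \(j\) lie in \(O((1+j)^{d-1})\) unit cubes and have \(r+\delta\ge\eta(1+j)/2\). Therefore
\[
\Delta_n\le C\varepsilon(\eta)\delta^{d/2}+C(\delta/\eta)^{d-1}m(\delta),\qquad m(\delta)=\sum_{j\ge0}\ \sup_{j\le r<j+1}g([r,r+\delta]).
\]
For \(\delta\le1\), the \(j\)th term of \(m(\delta)\) is at most \(g([j,j+2))\), so \(m\) is bounded. If \(g\) has no atoms, then \(m(\delta)\to0\) by dominated convergence.

Recall that \(n\asymp L^d\). Let \(n\to\infty\) and then \(\eta\to0\). By Lemma C.1 and (C.4),
\[
\rho_n=O(n^{1/2})\ \text{ always},\qquad\rho_n=o(n^{1/2})\ \text{ if }d\ge3\text{ or }g\text{ has no atoms}.\tag{C.5}
\]
This proves consistency and the last assertion of the proposition.

*Step 3: lower bound on \(\lambda_n\).* If \(a\) does not vanish identically on a sphere, it is nonzero on a subset of positive surface measure. So Lemma C.3 gives \(F\{a\ne0\}>0\) if \(\mathcal M\) is finite, or if \(F\) is not concentrated on countably many spheres. In both situations, \(\liminf\lambda_n>0\) by Lemma C.2.

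Suppose instead that \(Y\) is iid with positive variance, and let \(c_e=w_ev_n'\psi(h_e;\theta_0)\). The products \(Y(s_i)Y(s_j)\), \(i<j\), are uncorrelated with each other and with the squares \(Y(s_l)^2\). The coefficients \(c_{(i,j)}\) and \(c_{(j,i)}\) never have opposite signs. Hence \(\sigma_3^2\ge c\sum c_e^2\). By (A5), \(\sum|c_e|\ge cn\), so \(\sum c_e^2\ge cn\), and again \(\liminf\lambda_n>0\).

Together with (C.5), this proves (N) in all the listed cases but one. The exception is \(d=2\), \(\mathcal M\) finite, and \(F\) giving mass to a circle.

*Step 4: mass on a sphere.* Let \(\mathcal M\) be finite, and let \(F\) give mass to a sphere. By Lemma C.3, we can center \(O\) at a point of that sphere where \(a\ne0\). The part of the sphere in \(O\) has positive mass and meets \(O(L^{d-1})\) cells. By (C.2),
\[
\lambda_n\ge cnL^{1-d}\ge cL.\tag{C.6}
\]
Since \(\rho_n^2=O(n)\), (N) holds. Proposition 2 now applies in every case. ∎

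## APPENDIX D: PROOF OF PROPOSITION 4

Statement (3) follows from Proposition 3. The entries of \(\Gamma_n\) are \(O(\{1+\operatorname{dist}(e,f)\}^{-\beta})\), with \(\beta=1\) for the wave model and \(\beta=1/2\) for the Bessel model. By (A.3),
\[
\lambda_{\max}(\mathcal J_n)\le C\sum_{r=1}^Lr^{d-1-2\beta},
\]
which gives the three upper bounds.

For the wave model in \(\mathbb R^3\) and the Bessel model in \(\mathbb R^2\), \(F\) is uniform on the sphere of radius \(\omega_0\). The lower bound is then (C.6).

For the planar wave model, \(F\) has density proportional to \((\omega_0^2-\|\omega\|^2)^{-1/2}\) on \(\|\omega\|<\omega_0\). By Lemma C.3, we can center \(O\) at a point of the boundary circle where \(a\ne0\). For a large fixed \(l_0\) and \(l_0\le l\le\log_2L\), put
\[
O_l=\{\omega\in O:2^{-l-1}<\omega_0-\|\omega\|\le2^{-l}\}.
\]
Then \(F(O_l)\ge c2^{-l/2}\), and \(O_l\) meets at most \(CL^22^{-l}\) cells. Thus \(\sum_IF(I\cap O_l)^2\ge cL^{-2}\). The sets \(O_l\) are disjoint, so \(\sum_IF(I\cap O)^2\ge cL^{-2}\log L\). By (C.2), \(\lambda_n\ge c\log n\).

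The standard errors follow because \(H_n\) and \(H_n^{-1}\) are bounded. ∎

## APPENDIX E: PROOF OF PROPOSITION 5

(a) Sufficiency is Proposition 2. For necessity, rescale so that \(\theta_0=1\). The unconstrained minimizer \(\tilde\theta_n\) of (1) is the average of the variables \(U_e^2/\{2\gamma_0(h_e)\}\). Its variance is the inverse Godambe information. If (3) holds, this variance tends to zero, because \(\Theta\) is bounded. Hence \(\hat\theta_n=\tilde\theta_n\) with probability tending to one.

The standardized \(\tilde\theta_n\) has the law of \(\sum a_k(\xi_k^2-1)/(2\sum a_k^2)^{1/2}\), where
\[
a_k\ge0,\qquad\max a_k\asymp\rho_n,\qquad2\sum a_k^2=n\lambda_n\asymp\operatorname{tr}\Gamma_n^2\ge cn.
\]
The last inequality uses the diagonal of \(\Gamma_n\) and (A5). The fourth moment of this variable is at most 15. Asymptotic normality therefore forces its third moment, \(8\sum a_k^3/(2\sum a_k^2)^{3/2}\), to tend to zero. This gives \(\rho_n^2=o(n\lambda_n)\).

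(b) Use the model in (a), the sites \(\{0,\dots,L\}^d\), and the pairs \((s,s+u)\), where \(u\) is the first coordinate vector. It suffices to show that \(\rho_n^2\ge c\operatorname{tr}\Gamma_n^2\).

For \(d\ge5\), take the covariance \((1+\|h\|^2)^{-\beta/2}\) with \(0<\beta<d/2-2\). Its second derivatives are \(O(\|h\|^{-\beta-2})\), so \(\operatorname{tr}\Gamma_n^2\le CL^{2d-2\beta-4}\). The spectral measure is the law of \((2V)^{1/2}\xi\), where \(V\) is gamma with shape \(\beta/2\) and \(\xi\) is an independent standard normal vector. Integrating over \(V\in[\|\omega\|^2,2\|\omega\|^2]\) shows that its density is at least \(c\|\omega\|^{\beta-d}\) near the origin. Testing \(\Gamma_n\) on a constant vector gives
\[
\rho_n\ge cL^d\int_{\|\omega\|\le c/L}\omega_1^2\,F(d\omega)\ge cL^{d-\beta-2}.
\]

For \(d=1\), take the covariance \(\cos(\pi h)(1+h^2)^{-\beta/2}\) with \(0<\beta<1/2\). The \((s,t)\) entry of \(\Gamma_n\) is \((-1)^{s-t}\) times a positive quantity of exact order \((1+|s-t|)^{-\beta}\). Hence \(\operatorname{tr}\Gamma_n^2\le CL^{2-2\beta}\). The test vector with entries \((-1)^s\) gives \(\rho_n\ge cL^{1-\beta}\).

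(c) Let \(r_1=1/8\), \(r_2=1/4\), and \(g_l=1-J_0(r_l)\), so that \(0<g_1<g_2\). For each \(z\in\{1,\dots,L-1\}^2\), take the sites \(z\), \(z+r_1u_z\), and \(z+r_2u_z\), where \(u_z\) is a unit vector. Give weight one to the pairs \((z,z+r_lu_z)\), and zero to all others. Consider
\[
\gamma(h;\theta)=\theta_1\{1-J_0(\|h\|)\}+\theta_2,\qquad\theta_0=(1,1)',
\]
on a small compact neighborhood of \(\theta_0\). Conditions (A1)–(A5) hold. By (C.5) and Step 3 of Appendix C, \(\rho_n^2=O(n)\) and \(\liminf\lambda_n>0\).

Let \(\hat\gamma_l\) be the average of \(U_e^2/2\) over the pairs of length \(r_l\). With probability tending to one, \(\hat\theta_n\) equals the solution \(\tilde\theta\) of \(g_l\tilde\theta_1+\tilde\theta_2=\hat\gamma_l\), \(l=1,2\). Since \(\tilde\theta-\theta_0=H_n^{-1}S_n(\theta_0)\), the covariance matrix of \(\tilde\theta\) is exactly the inverse Godambe information. Let \(\tau_l^2=\operatorname{var}\tilde\theta_l\). We show that, for suitable directions \(u_z\),
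\[
\tau_2^2\le CL^{-2},\qquad\tau_1^2\ge cL^{-1}.\tag{E.1}
\]

We have \(\tilde\theta_2=(g_2\hat\gamma_1-g_1\hat\gamma_2)/(g_2-g_1)\). By (A.2) and the identity in (C.3),
\[
n^2\tau_2^2\le Cn+C\iint\Big|\sum_ze^{iz'(\xi-\zeta)}b(u_z;\xi,\zeta)\Big|^2F(d\xi)F(d\zeta),
\]
where \(F\) is uniform on the unit circle and
\[
b(u;\xi,\zeta)=g_2(e^{ir_1u'\xi}-1)(e^{-ir_1u'\zeta}-1)-g_1(e^{ir_2u'\xi}-1)(e^{-ir_2u'\zeta}-1).
\]
Draw the \(u_z\) independently and uniformly. On the unit circle, \(Eb(u;\xi,\xi)=2g_2g_1-2g_1g_2=0\), so \(|Eb(u;\xi,\zeta)|\le C\|\xi-\zeta\|\). Also, \(|\sum_ze^{iz'\omega}|\le CL/\|\omega\|\) for \(0<\|\omega\|\le2\). Splitting the sum into its mean and its fluctuation shows that the integrand has expectation \(O(L^2)\). For each \(L\), fix a realization for which the integral is at most its mean. This gives the first bound in (E.1).

Next, choose a unit vector \(v\) such that \(v'\psi\) vanishes at length \(r_2\) and is positive at length \(r_1\). The corresponding function \(a\) has positive average over the unit circle. The argument for (C.6) gives \(v'\mathcal J_nv\ge cL\), that is, \(\operatorname{var}\hat\gamma_1\ge c/L\). As \(\hat\gamma_1=g_1\tilde\theta_1+\tilde\theta_2\), the second bound in (E.1) follows.

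Now reparametrize the model by \(\vartheta=(\theta_1,\theta_2+(\theta_1-1)^2)'\). The Jacobian at \(\theta_0\) is the identity, so \(H_n\) and \(\mathcal J_n\) are unchanged, and (A1)–(A5) still hold. Suppose that (3) held in both parametrizations, and put
\[
V_n=\frac{\tilde\theta_2-1}{\tau_2},\qquad W_n=\frac{(\tilde\theta_1-1)^2}{\tau_2}\ge0.
\]
Then both \(V_n\) and \(V_n+W_n\) would converge to \(\mathcal N(0,1)\), so that \(E\{\arctan(V_n+W_n)-\arctan V_n\}\to0\). Since \(V_n\) is tight, this forces \(W_n\to0\) in probability. But (E.1) gives \(W_n\ge c(\tilde\theta_1-1)^2/\tau_1^2\), and the last ratio converges to \(\chi_1^2\). This contradiction shows that (3) fails in at least one of the two parametrizations. ∎
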